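# Nearly-Isotonic Regression on an Arbitrary Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path of nearly-isotonic fits to $n$ equally spaced data points can be computed in $O(n\log n)$ operations, because pieces of the fit never split once they have joined. On an unequally spaced grid they do split, and the path can have order $n^2$ knots. We show that the $O(n\log n)$ bound survives. For arbitrary spacings and weights, we build in $O(n\log n)$ operations an exact representation of the entire path, from which any fitted value, at any value of the tuning parameter, is read off in $O(\log^2 n)$ operations. The same representation covers the two-parameter family with separate penalties on increases and decreases, and the fits to every window of the data. Its construction cost is optimal among algebraic methods that read off a fitted value in $O(n^{1-\delta})$ operations, for any fixed $\delta>0$. For almost all data, we can also list the knots, with unbiased estimates of degrees of freedom, at a further cost of $O(\log^2 n)$ each.

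Key words: *isotonic regression*, *weighted fused lasso*, *path algorithm*, *taut string*, *degrees of freedom*

## 1 Introduction

Nearly-isotonic regression approximates data $y_1,\ldots,y_n$ by a sequence that is charged for each of its decreases:

$$\hat\beta_\lambda=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ \frac12\sum_{i=1}^n(y_i-\beta_i)^2+\lambda\sum_{k=1}^{n-1}(\beta_k-\beta_{k+1})_+ .\tag{1}$$

It was introduced by Tibshirani, Hoefling & Tibshirani (2011). They proved that adjacent coordinates which agree at some $\lambda$ agree at every larger $\lambda$. The path therefore has fewer than $n$ knots, and a tree encoding all of the solutions can be built in $O(n\log n)$ operations, as in Hoefling (2010). For measurements taken at unequally spaced points $x_1<\cdots<x_n$, they proposed the penalty

$$\lambda\sum_{k=1}^{n-1}\frac{(\beta_k-\beta_{k+1})_+}{x_{k+1}-x_k}.\tag{2}$$

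Their algorithm does not apply to (2), since the joining property fails.

Several authors have extended the path algorithm in settings where joining persists. Minami (2020) gives a sufficient condition on the penalty weights, and Matsuda & Miyatake (2021) treat observation weights and exponential families. Pastukhov (2024) adds a fused lasso penalty and obtains the path when one of the two parameters is fixed.

With arbitrary penalty weights, we know of two existing approaches. One is to solve the problem afresh for each $\lambda$, which takes $O(n)$ operations each time (Dümbgen & Kovac 2009, Kolmogorov et al. 2016, Yu et al. 2023). The other is to move from knot to knot, as in Tibshirani & Taylor (2011). In the work closest to ours, Bento et al. (2018) show that the weighted fused lasso path has $\Theta(n^2)$ knots in the worst case, so the second approach needs at least quadratic time. We will see that the same obstacle arises for (2).

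Here we extend the $O(n\log n)$ bound to all weights by not visiting the knots. We show that the path is determined by $O(n)$ piecewise linear functions having only $O(n\log n)$ pieces in total, and that each fitted value can be recovered by consulting $O(\log^2n)$ of them. To our knowledge, this is the first subquadratic construction of the weighted path that gives polylogarithmic access to the fit. We also prove a matching lower bound on the construction cost.

## 2 Fitting with general weights

Let $w_i>0$ and $a_k,b_k\ge0$ be arbitrary. For $\lambda,\gamma\ge0$ we study

$$\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ \frac12\sum_{i=1}^nw_i(y_i-\beta_i)^2+\lambda\sum_{k=1}^{n-1}a_k(\beta_k-\beta_{k+1})_++\gamma\sum_{k=1}^{n-1}b_k(\beta_{k+1}-\beta_k)_+ .\tag{3}$$

The solution is unique, and is continuous in $(y,\lambda,\gamma)$. Penalty (2) is the case $w_i=1$, $b_k=0$, $a_k=1/(x_{k+1}-x_k)$, and every positive sequence $a$ arises from some grid. Taking $a=b$ and $\lambda=\gamma$ gives the weighted fused lasso. Taking $a_k=b_k=1$ and $\lambda\geq\gamma$ gives the two-parameter criterion suggested in Section 7 of Tibshirani et al. (2011).

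A *piece* of $\hat\beta$ is a maximal run of equal coordinates, and $K$ denotes the number of pieces. Along a one-parameter path, a *knot* is a positive parameter value at which the partition into pieces changes.

For a toy example of (2), take $y=(4,5,0)$ and $x=(0,1,5/4)$. The first two coordinates join at $\lambda=1/4$ and split at $\lambda=1/2$. The last two join at $\lambda=5/7$, and all three agree from $\lambda=1$ on. Section 5 shows that such reversals can occur order $n^2$ times.

Our main result follows. An operation is an arithmetic operation or comparison on real numbers, or a memory access.

**Theorem 1.** *Given $y,w,a,b$, a deterministic algorithm builds a representation of all solutions of (3) using $O(n\log n)$ operations and storage. For any $\lambda,\gamma\ge0$, this representation yields:*

*(i) any fitted value $\hat\beta_i$, exactly, and the endpoints of its piece, in $O(\log^2n)$ operations;*

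*(ii) the whole fit, as a list of its $K$ pieces and their levels, in $O(K\log^2n)$ operations.*

*The same bounds hold for the solution of (3) on any window $y_{j+1},\ldots,y_l$ of the data, with no further preprocessing.*

## 3 The family of solutions

We first fix $(\lambda,\gamma)$ and express a fitted value through maxima and minima of lines. We then show that these can be stored for all $(\lambda,\gamma)$ at once. The four lemmas below are proved in the Appendix, Sections A.1–A.4.

We call the indices $k=0,\ldots,n$ *cuts*, with cut $k$ lying between coordinates $k$ and $k+1$. Put $a_0=b_0=a_n=b_n=0$ and

$$W_k=\sum_{i\le k}w_i,\qquad S_k=\sum_{i\le k}w_iy_i,\qquad F_k=\sum_{i\le k}w_i\hat\beta_i .$$

Summing the subgradient equations of (3) shows that $\hat\beta$ is characterized by

$$S_k-\lambda a_k\le F_k\le S_k+\gamma b_k,\qquad F_k=\begin{cases}S_k-\lambda a_k&\text{if }\hat\beta_k>\hat\beta_{k+1},\\ S_k+\gamma b_k&\text{if }\hat\beta_k<\hat\beta_{k+1}.\end{cases}\tag{4}$$

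This is the taut string description (Davies & Kovac 2001), and we call the two bounds the lower and upper *walls*. For a trial level $\theta\in\mathbb R$, define the lines

$$L_k(\theta)=S_k-\lambda a_k-\theta W_k,\qquad U_k(\theta)=S_k+\gamma b_k-\theta W_k .$$

Writing med for the median of three numbers, define functions of $\theta$ by

$$p_0=L_0,\quad p_k=\operatorname{med}(L_k,p_{k-1},U_k),\qquad q_n=L_n,\quad q_k=\operatorname{med}(L_k,q_{k+1},U_k).\tag{5}$$

Up to a change of variables, these are the dynamic programming messages of Johnson (2013) and Kolmogorov et al. (2016).

**Lemma 1.** *(i) The value $\hat\beta_i$ is the unique solution of $p_{i-1}(\theta)=q_i(\theta)$.*

*(ii) Let $\theta=\hat\beta_i$ and $z=q_i(\theta)$, and let $e$ be the last coordinate of the piece containing $i$. If $z\in[L_k(\theta),U_k(\theta)]$ for all $k\ge i$, then $e=n$. Otherwise let $r$ be the first such $k$ at which this fails. If $z>U_r(\theta)$, then $e$ is the last $k<r$ with $L_k(\theta)\ge z$. If $z<L_r(\theta)$, then $e$ is the last $k<r$ with $U_k(\theta)\le z$. The mirror image of this rule gives the other end of the piece.*

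The recursions (5) alternate maxima and minima up to $n$ times. The next lemma removes the alternation. For an interval $I$ of cuts, define its *envelopes* $L_I,U_I$ and the set $Z_I$ by

$$L_I=\max_{k\in I}L_k,\qquad U_I=\min_{k\in I}U_k,\qquad Z_I=\{\theta:L_I(\theta)\le U_I(\theta)\}.$$

Since $L_I$ is convex and $U_I$ is concave, $Z_I$ is a closed interval. We call $I$ *passable* if $Z_I$ is nonempty, which means that a straight line fits between the walls over $I$. Single cuts are passable, as are subintervals of passable intervals.

**Lemma 2.** *Let $I=\{m,\ldots,i-1\}$ be the longest passable interval ending at $i-1$, and let $J=\{i,\ldots,m'\}$ be the longest one starting at $i$. With the conventions $L_{-1}=L_0$ and $L_{n+1}=L_n$,*

$$p_{i-1}=\begin{cases}L_I&\text{left of }Z_I,\\ \operatorname{med}(L_I,L_{m-1},U_I)&\text{on }Z_I,\\ U_I&\text{right of }Z_I,\end{cases}\qquad q_i=\begin{cases}U_J&\text{left of }Z_J,\\ \operatorname{med}(L_J,L_{m'+1},U_J)&\text{on }Z_J,\\ L_J&\text{right of }Z_J.\end{cases}\tag{6}$$

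*Moreover, at every $\theta$ we have $p_{i-1}\in\{L_I,U_I\}$ and $q_i\in\{L_J,U_J\}$.*

This is a version of the funnel used for shortest paths in a fixed polygon (Lee & Preparata 1984, Guibas & Hershberger 1989). It lets us store each wall separately and postpone their interaction until a fit is requested.

Consider a binary tree whose leaves are consecutive cuts, and identify each node with the interval of cuts below it. Let $v$ have left child $v'$ and right child $v''$. Both $L_{v'}-L_{v''}$ and $U_{v'}-U_{v''}$ are continuous and piecewise linear with positive slopes, so they have unique zeros $\xi_v$ and $\eta_v$. Thus

$$L_v(\theta)=\begin{cases}L_{v''}(\theta)&\theta\le\xi_v,\\ L_{v'}(\theta)&\theta\ge\xi_v,\end{cases}\qquad U_v(\theta)=\begin{cases}U_{v'}(\theta)&\theta\le\eta_v,\\ U_{v''}(\theta)&\theta\ge\eta_v.\end{cases}\tag{7}$$

Following Overmars & van Leeuwen (1981), we call $(\xi_v,L_v(\xi_v))$ and $(\eta_v,U_v(\eta_v))$ the *bridges* of $v$. A tree is *ready* if, as we descend it, the bridges of each node are available in $O(1)$ operations.

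**Lemma 3.** *Given ready trees of height at most $h$ on intervals $I$ and $J$, each of the following takes $O(h+1)$ operations:*

*(i) evaluating $L_I$, $U_I$ or their one-sided derivatives at a point;*

*(ii) finding where either envelope of $I$ crosses either envelope of $J$, when $I$ lies to the left of $J$;*

*(iii) computing $Z_I$.*

By (ii), ready trees on adjacent intervals can be placed under a new root, giving a ready tree on their union, in $O(h+1)$ operations.

Now let the parameters vary. The first bridge of a node depends only on $\lambda$, and the second only on $\gamma$. Unlike the fit itself, the bridges cannot change their form many times.

**Lemma 4.** *Take a balanced binary tree on the cuts $0,\ldots,n$. For each internal node $v$, the range $\lambda\ge0$ divides into at most $2|v|+1$ intervals, on each of which the first bridge is the crossing of $L_k$ and $L_l$ for a fixed pair $k\in v'$, $l\in v''$. The same is true of the second bridge, with $\gamma$ and $U$ in place of $\lambda$ and $L$. The ordered lists of these intervals and pairs, for all nodes together, can be computed in $O(n\log n)$ operations.*

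To avoid a binary search at each node, we link the lists by fractional cascading (Chazelle & Guibas 1986). Working upward, we merge every second entry of each child's enlarged list into its parent's list. This at most doubles the total length. Each entry records the pair in force and its own position in both children's lists. After one search at the root for $\lambda$ and one for $\gamma$, the positions in a child follow from those in its parent in $O(1)$ operations. The tree is then ready for that $(\lambda,\gamma)$, as is any subtree we have reached, provided we keep the two positions at its root.

**Algorithm 1 (Bridge Tree).**

- *Once: compute the sums $W_k,S_k$, build the lists of Lemma 4, and link them.*
- *Given $(\lambda,\gamma,i)$:*
  1. *Locate $\lambda$ and $\gamma$ at the root. Set $I=\{i-1\}$, and partition the cuts to its left into $O(\log n)$ nodes.*
  2. *Take these nodes $v$ from right to left. Place $v$ and $I$ under a new root, and test whether $v\cup I$ is passable. If so, replace $I$ by $v\cup I$ and continue.*
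  3. *If a node $v$ fails, descend from it as follows, stopping at a leaf. If $v''\cup I$ is passable, add $v''$ to $I$ and move to $v'$. Otherwise move to $v''$.*
  4. *Find $J$ in the same way, starting from $\{i\}$ and working to the right.*
  5. *Compute the four crossings of $L_I$ or $U_I$ with $L_J$ or $U_J$. Evaluate (6) at each, and return one at which $p_{i-1}=q_i$.*

We can now prove Theorem 1. The preprocessing bound is Lemma 4. Throughout Step 3, $I$ is passable while $v\cup I$ is not, so the final $I$ is the interval in Lemma 2. The same holds for $J$. By Lemmas 1 and 2, $\hat\beta_i$ is among the four crossings and is the only value that passes the test in Step 5.

The algorithm creates $O(\log n)$ new roots, so all its trees have height $O(\log n)$. It applies Lemma 3 $O(\log n)$ times, for a total cost of $O(\log^2n)$.

To find the endpoints of the piece, Lemma 1(ii) asks for the first or last cut in a range at which $L_k(\theta)$ is above, or $U_k(\theta)$ is below, a threshold. Evaluating the envelopes of a node tells us whether it contains such a cut. Partitioning the range into $O(\log n)$ nodes and descending one of them again costs $O(\log^2n)$. This proves (i), and (ii) follows by passing from each piece to the next.

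For a window $y_{j+1},\ldots,y_l$, we use stored nodes for the cuts strictly between $j$ and $l$, and two new leaves with $L_k=U_k=S_k-\theta W_k$ for $k=j,l$. These lines differ from those of the windowed problem by the common term $S_j-\theta W_j$. That term affects neither the comparisons between lines nor the levels at which they cross, so the same algorithm applies. This completes the proof.

## 4 Degrees of freedom

In this section we take $\gamma=\lambda$ and assume $a_k+b_k>0$ for $0<k<n$, which includes (2). Suppose that $w_i=1$ and $y\sim N(\mu,\sigma^2I)$. Since

$$a\,t_++b\,(-t)_+=\tfrac{a+b}2|t|+\tfrac{a-b}2t,$$

problem (3) is, for fixed $\lambda$, a weighted fused lasso applied to a deterministic shift of $y$. The result of Tibshirani & Taylor (2011) then shows that the number of pieces $K_\lambda$ is unbiased for the degrees of freedom, as it is for (1). An unbiased estimate of risk is therefore

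$$\hat C_p(\lambda)=\sum_{i=1}^n(y_i-\hat\beta_{\lambda,i})^2-n\sigma^2+2\sigma^2K_\lambda .$$

Theorem 1(ii), with the partial sums of $y$ and the total $\sum y_i^2$, gives $\hat C_p(\lambda)$ in $O(K_\lambda\log^2n)$ operations. To minimize it exactly we can list the knots. A direct implementation spends up to order $n$ operations per knot looking for the next split. Using the same balanced tree avoids this.

**Proposition 1.** *For almost every $y$, the number $T$ of knots is finite, and exactly one join or split occurs at each. The knots can be listed in increasing order, with the number of pieces and the residual sum of squares at each, in $O(n\log n+T\log^2n)$ operations.*

The proof, in Section A.5, allows general $w$. The residual sum of squares is nondecreasing in $\lambda$, and at a knot $K_\lambda$ equals the smaller of its two neighboring values. Hence $\hat C_p$ is minimized at zero or at a knot, and Proposition 1 finds its exact minimizer within the same bound.

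## 5 A dataset with many knots

The quadratic example of Bento et al. (2018) uses a symmetric penalty. Here we give one for the one-sided penalty (2).

We need a formula for the first coordinate. Let $w_i=1$ and $b_k=0$, and write $S_k=ks_k$ and $a_k=k\alpha_k$. Then

$$\hat\beta_{\lambda,1}=\rho_1,\qquad\text{where }\ \rho_n=s_n,\quad \rho_k=\operatorname{med}(s_k-\lambda\alpha_k,\ \rho_{k+1},\ s_k).\tag{8}$$

Indeed, taking signs commutes with medians, so by induction $q_k(\theta)$ has the sign of $\rho_k-\theta$. Since $p_0=0$, Lemma 1 gives (8).

Now let $n=3m+1$ and $s_n=0$, and for $j=1,\ldots,m$ set

$$(s_j,\alpha_j)=\Big(\frac1{j+1},1\Big),\qquad(s_{m+2j-1},\alpha_{m+2j-1})=(-2j,1),\qquad(s_{m+2j},\alpha_{m+2j})=(2j+2,2).\tag{9}$$

**Proposition 2.** *For the data and grid defined by (9), the first $m$ fitted values are all distinct at $\lambda=2,4,\ldots,2m$, and all equal at $\lambda=3,5,\ldots,2m+1$. For almost every $y$ in a neighborhood of these data, the path has at least $(m-1)(2m-1)\sim2n^2/9$ knots.*

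The proof is in Section A.6. On these data, any method that visits the knots takes quadratic time, while Algorithm 1 represents the same path in $O(n\log n)$ operations.

## 6 A lower bound

With no preprocessing, a fitted value can be computed in $O(n)$ operations. The next result says that any polynomial improvement on this requires as much preprocessing as Theorem 1 uses. The model is that of algebraic computation trees, in which the input is accessed through arithmetic operations and comparisons. Algorithm 1 is of this kind.

**Theorem 2.** *Fix $0<\delta<1$. Suppose a method for penalty (2) preprocesses any $(x,y)$ in $P(n)$ operations, and then returns $\hat\beta_{\lambda,1}$ for any $\lambda$ in $O(n^{1-\delta})$ operations. Then $P(n)=\Omega(n\log n)$.*

The proof, in Section A.7, makes $\hat\beta_{\lambda,1}$ touch a parabola at $n-1$ prescribed values of $\lambda$, supplied in arbitrary order. Reading off the fit then amounts to searching an unsorted set. For that problem, a similar tradeoff in the comparison model goes back to Borodin et al. (1981).

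## 7 Discussion

We have shown that the $O(n\log n)$ bound for the nearly-isotonic path needs neither equal spacing, nor the joining property, nor a single tuning parameter. What it needs is that the convex hull of each wall, taken alone, changes only linearly many times.

The gain is in the range of problems covered. For (1) itself we do not improve on the original algorithm, which uses only $O(n)$ storage, and Theorem 2 says nothing about that special case.

We leave three questions open for general weights. The first is whether the storage can be reduced to $O(n)$. The second is whether a fitted value can be read off in $O(\log n)$ operations. The third is whether $\hat C_p$ can be minimized exactly in subquadratic time on every input.

## A Appendix

### A.1 Proof of Lemma 1

Fix $\theta$ and put $G_k=F_k-\theta W_k$, so that $G_k-G_{k-1}=w_k(\hat\beta_k-\theta)$. By (4), $L_k\le G_k\le U_k$, with $G_k=L_k$ where the fit decreases and $G_k=U_k$ where it increases. Both equalities hold at $k=0$ and $k=n$.

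(i) We claim that $\hat\beta_{k+1}\ge\theta$ implies $p_k\le G_k$. For $k=0$ we have equality. Let $k\ge1$. If $\hat\beta_k<\theta$, the fit increases at $k$, and $p_k\le U_k=G_k$. If $\hat\beta_k\ge\theta$, induction gives $p_{k-1}\le G_{k-1}\le G_k$. Projection onto $[L_k,U_k]$ is monotone and fixes $G_k$, so again $p_k\le G_k$.

Symmetrically, $\hat\beta_{k+1}\le\theta$ implies $p_k\ge G_k$. At $\theta=\hat\beta_i$ we therefore have $p_{i-1}=G_{i-1}$. The same argument from the right gives $q_i=G_i$, and $G_i=G_{i-1}$. The solution is unique because $p_{i-1}-q_i$ is continuous and piecewise linear with all slopes at least $W_i-W_{i-1}>0$.

(ii) We have $G_k=z$ for $i\le k\le e$, so there is no failure in this range. This settles the case $e=n$. Suppose that $e<n$ and $\hat\beta_{e+1}<\theta$, so that $L_e=z$. Let $f$ be the largest index such that $\hat\beta_{e+1},\ldots,\hat\beta_f$ are all below $\theta$. Then $L_k\le G_k<z$ for $e<k\le f$. Either $f=n$ or the fit increases at $f$, so $U_f=G_f<z$.

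Hence $r$ exists, $e<r\le f$, and $z>U_r$. Also $e$ is the last $k<r$ with $L_k\ge z$. The case $\hat\beta_{e+1}>\theta$ is symmetric and gives $z<L_r$. Reversing the order of the cuts gives the rule for the other end. □

### A.2 Proof of Lemma 2

Each step of (5) is a projection onto $[L_k,U_k]$.

Suppose first that $\theta\in Z_I$. If $m>0$, then

$$p_{i-1}=\operatorname{med}(L_I,p_{m-1},U_I),$$

because successive projections onto intervals with a common point amount to projection onto their intersection. By the maximality of $I$, the interval $[L_{m-1},U_{m-1}]$ is disjoint from $[L_I,U_I]$. Its points $p_{m-1}$ and $L_{m-1}$ therefore project to the same endpoint of $[L_I,U_I]$. If $m=0$, then $L_0=U_0$ forces $L_I=U_I=p_0=p_{i-1}$. In both cases the assertions hold.

Next let $\theta$ lie to the right of $Z_I$. For $k\le l$ in $I$, the function $U_k-L_l$ is nondecreasing, and it is nonnegative on $Z_I$. Hence

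$$U_k(\theta)\ge L_l(\theta)\qquad\text{for all }k\le l\text{ in }I.\tag{10}$$

Since $\theta\notin Z_I$, some $l\in I$ has $p_l\ge L_l>U_I$. All later upper endpoints in $I$ are at least $U_I$, so $p_{i-1}\ge U_I$. On the other hand, if $k$ attains $U_I$, then $p_k\le U_I$. By (10), all later lower endpoints in $I$ are at most $U_I$, so $p_{i-1}\le U_I$. Thus $p_{i-1}=U_I$.

To the left of $Z_I$ we have instead $L_k\le U_l$ for $k\le l$, and the same argument gives $p_{i-1}=L_I$. The recursion for $q_i$ visits the cuts in the opposite order, which exchanges the two outer cases. □

### A.3 Proof of Lemma 3

Part (i) is a single descent using (7). For a one-sided derivative, we break ties toward the relevant side.

The other parts use a simultaneous search of two trees, in the style of Overmars & van Leeuwen (1981) and Kirkpatrick & Snoeyink (1995). Let $f$ and $g$ be envelopes of ready trees, and let $B$ be a closed interval. Suppose we know a number $c$ such that, on $B$, the function $\tilde f(\theta)=f(\theta)+c\theta$ is nondecreasing and $\tilde g(\theta)=g(\theta)+c\theta$ is nonincreasing. We show how to find $\{\theta\in B:f(\theta)\le g(\theta)\}$ in $O(h+1)$ operations.

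We maintain a closed interval $B'\subseteq B$ and one node in each tree, with two properties:

- the relevant envelopes of these nodes agree with $f$ and $g$ on $B'$;
- $f\le g$ on the part of $B$ to the left of $B'$, and $f>g$ on the part to its right.

We start with $B'=B$ and the roots. Call the relevant $\xi$ or $\eta$ of an internal node its breakpoint. If a current node has a breakpoint outside the interior of $B'$, then (7) lets us replace it by one of its children.

Otherwise let $t$ and $t'$ be the breakpoints of the nodes for $f$ and $g$. If exactly one node is a leaf, use the other's breakpoint for both. The values $f(t)$ and $g(t')$ are available in $O(1)$ operations.

- If $\tilde f(t)\le\tilde g(t')$, monotonicity gives $f\le g$ on $B$ up to $\min(t,t')$. We move the left end of $B'$ there.
- If $\tilde f(t)>\tilde g(t')$, then $f>g$ on $B$ from $\max(t,t')$ on. We move the right end of $B'$ there.

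In either case a breakpoint becomes an endpoint of $B'$, so the next step descends a tree. After $O(h+1)$ steps both nodes are leaves, and it remains to solve a linear inequality on $B'$. If the two directions of monotonicity are exchanged, the mirror image of this search applies.

For (ii), let $f$ belong to $I$ and $g$ to $J$, and take $B=\mathbb R$ and $c=W_{\max I}$. The set found is a half-line ending at the crossing.

For (iii), we first minimize the convex function $D_I=L_I-U_I$. At a leaf, $D_v$ is constant. At an internal node, (7) shows that:

- to the left of both $\xi_v$ and $\eta_v$, $D_v=L_{v''}-U_{v'}$ is decreasing;
- to the right of both, $D_v=L_{v'}-U_{v''}$ is increasing;
- between them, $D_v=D_{v'}$ if $\xi_v\le\eta_v$, and $D_v=D_{v''}$ otherwise.

So we minimize $D_v$ by minimizing for one child and projecting the result onto the interval between $\xi_v$ and $\eta_v$. This gives a minimizer $\theta_0$ of $D_I$ in $O(h+1)$ operations.

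Let $-c$ be the right derivative of $L_I$ at $\theta_0$. By minimality, the right derivative of $U_I$ there is at most $-c$. By convexity and concavity, the search above applies to $f=L_I$ and $g=U_I$ on $[\theta_0,\infty)$. Its mirror image, with left derivatives, applies on $(-\infty,\theta_0]$. The union of the two answers is $Z_I$. □

### A.4 Proof of Lemma 4

We treat the lower wall, the upper wall being symmetric. The construction is the convex hull algorithm of Preparata & Hong (1977), in the moving-point form described by Chan (2003).

Let $P_k(\lambda)=(W_k,S_k-\lambda a_k)$, and let $H_v(\lambda)$ be the ordered list of vertices of the upper convex hull of $\{P_k(\lambda):k\in v\}$. The value $L_k(\theta)$ is the intercept of the line of slope $\theta$ through $P_k$. So the first bridge of $v$ is the slope and intercept of the hull edge joining $v'$ to $v''$.

Assume for now *general position*: no three points are collinear at $\lambda=0$, and at most one triple is collinear at any $\lambda$. Collinearity is an affine equation in $\lambda$, so each triple is collinear at most once. Each change in $H_v$ is then a single insertion or deletion.

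The set of $\lambda$ at which $k$ belongs to $H_v(\lambda)$ is the projection of the convex set

$$\{(\theta,\lambda):S_k-\lambda a_k-\theta W_k>S_j-\lambda a_j-\theta W_j\ \text{ for all }j\in v\setminus\{k\}\},$$

and hence is an interval. Each cut is thus inserted at most once and deleted at most once, and $H_v$ changes at most $2|v|$ times. The pair $(k,l)$ defining the bridge changes only when $H_v$ does. This proves the bound on the number of intervals.

We compute the history of $H_v$ from those of its children. As the $W_k$ are sorted, the three hulls at $\lambda=0$ are found by a linear scan. We then replay the children's histories in order of $\lambda$, on doubly linked lists. The list $H_v$ consists of $H_{v'}$ up to $k$, followed by $H_{v''}$ from $l$ on. The pair $(k,l)$ remains valid as long as the neighbors of $k$ in $H_{v'}$ and of $l$ in $H_{v''}$ lie below the line $P_kP_l$. These are at most four affine conditions on $\lambda$. The next event is therefore found in $O(1)$ operations, and is of one of two kinds.

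1. A neighbor crosses the line. It replaces $k$ or $l$, and we record the resulting insertion or deletion in $H_v$.
2. A child inserts or deletes a cut $j$. We update its list, and record the event for $H_v$ if $j<k$ or $j>l$.

An event of the second kind cannot delete $k$ or $l$. The deleted point and its two neighbors would all lie on $P_kP_l$, giving four collinear points. There are $O(|v|)$ events, and summing over the balanced tree gives $O(n\log n)$ operations.

To remove the assumption of general position, replace $S_k$ by $S_k+\varepsilon^{k+1}$ for a symbolic, sufficiently small $\varepsilon>0$ (Edelsbrunner & Mücke 1990). For $j<k<l$ write

$$\Delta_{jkl}(S)=\frac{S_l-S_k}{W_l-W_k}-\frac{S_k-S_j}{W_k-W_j}.\tag{11}$$

The triple is collinear when $\Delta_{jkl}(S)=\lambda\Delta_{jkl}(a)$. After perturbation, the left side is a polynomial whose nonconstant terms are nonzero multiples of exactly $\varepsilon^{j+1},\varepsilon^{k+1},\varepsilon^{l+1}$. Collinearity times are therefore nonzero and distinct. Each comparison in the construction asks for the sign, near zero, of a polynomial with $O(1)$ terms, and costs $O(1)$ operations.

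Finally let $\varepsilon\to0$ in the computed lists. The interval endpoints converge. The statement that the crossing of $L_k$ and $L_l$ lies on or above every line of $v$ is preserved in the limit. So the limiting lists give the bridges of the original data. □

### A.5 Proof of Proposition 1

The wall points at cut $k$ are $(W_k,S_k+\lambda d_k)$ with $d_k\in\{-a_k,b_k\}$. Three of them, at cuts $j<k<l$, are collinear when $\Delta_{jkl}(S)+\lambda\Delta_{jkl}(d)=0$. As a linear form in $y$, $\Delta_{jkl}(S)$ has negative coefficients on $j+1,\ldots,k$, positive ones on $k+1,\ldots,l$, and no others. These forms are nonzero and pairwise nonproportional. So, for $y$ outside finitely many hyperplanes, collinearities occur at finitely many $\lambda$, never at zero, and for only one triple of cuts at a time. Fix such a $y$.

Call an interior cut $k$ a *jump* if $\hat\beta_k\ne\hat\beta_{k+1}$. Call it *critical* if it is not a jump but $F_k$ lies on a wall. A critical cut is collinear with the two ends of its piece, so there is at most one at any $\lambda$. By continuity, jumps persist locally, as do cuts strictly between the walls.

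Suppose that $k$ is critical at $\lambda_0>0$, in a piece with end cuts $j$ and $l$. Near $\lambda_0$ it can touch only the same wall, since $a_k+b_k>0$. By (4), it is then a jump exactly when the chord from $(W_j,F_j)$ to $(W_l,F_l)$ strictly violates that wall at $k$. The violation is a nonconstant affine function of $\lambda$ vanishing at $\lambda_0$. Hence the knots are precisely the values with a critical cut, and each is a single join or split.

For small $\lambda$, every interior cut is a jump. Between knots, the piece with end cuts $j,l$ has level

$$\theta(\lambda)=\frac{S_l-S_j+\lambda(d_l-d_j)}{W_l-W_j},$$

and its chord has intercept $z(\lambda)=S_j+\lambda d_j-\theta(\lambda)W_j$. These formulas satisfy (4) until a jump shrinks to zero or a chord crosses a wall, which is the next knot. We keep the candidate times in a priority queue, one for each jump and one for each piece. Each knot alters $O(1)$ entries. It also alters $O(1)$ terms of the residual sum of squares,

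$$\sum_iw_iy_i^2+\sum_{\text{pieces}}\frac{\lambda^2(d_l-d_j)^2-(S_l-S_j)^2}{W_l-W_j}.$$

The time for a jump costs $O(1)$ operations. For a piece, partition its interior cuts into $O(\log n)$ nodes $v$. We need the time at which the line $\lambda\mapsto(\theta(\lambda),\lambda,z(\lambda))$ leaves each polyhedron

$$\{(\theta,\lambda,z):z\ge S_k-\lambda a_k-\theta W_k\ \text{ for all }k\in v\},$$

and likewise for the upper wall. We use two standard results.

- The convex hulls of two point sets in $\mathbb R^3$ separated by a plane can be merged in linear time (Preparata & Hong 1977).
- A convex polyhedron in $\mathbb R^3$ with $N$ facets can be preprocessed in $O(N)$ operations so that its intersection with any line is found in $O(\log N)$ (Dobkin & Kirkpatrick 1990).

The polyhedron above is dual to the upper hull of the points $(W_k,a_k,S_k)$, $k\in v$, and sibling nodes are separated in the first coordinate. All these polyhedra are therefore built and preprocessed in $O(n\log n)$ operations. Each new piece, and hence each knot, then costs $O(\log^2n)$. The initial pieces have no interior cuts and need no such search. □

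### A.6 Proof of Proposition 2

Let $\lambda=2j+1$ with $1\le j\le m$. In (8), the interval at cut $m+2j$ has lower end $-2j$, and the interval at cut $m+2j-1$ has upper end $-2j$. So $\rho_{m+2j-1}=-2j$. For $j'<j$, both $[-2j'-\lambda,-2j']$ and $[2j'+2-2\lambda,2j'+2]$ contain $-2j$. For $k\le m$,

$$s_k-\lambda<1-\lambda=-2j<s_k .$$

Hence $\hat\beta_1=-2j$. By induction on $k\le m$, the value $F_k=-2jk$ is strictly between the walls, and so $\hat\beta_{k+1}=\hat\beta_k$.

Now let $\lambda=2j$. Put $\tilde F_k=F_k+\lambda k$, $g_k=k/(k+1)$ and $k^*=m+2j-1$. The lower wall for $\tilde F_k$ is $k\{s_k+\lambda(1-\alpha_k)\}$. It equals $g_k$ for $k\le m$, and is at most zero for $m<k<k^*$. Also $\tilde F_0=0$, and the upper wall gives $\tilde F_{k^*}\le0$.

Since $\tilde F_m\ge g_m>0$, the last maximizer of $\tilde F$ on $\{0,\ldots,k^*\}$ is interior, and the fit decreases there. By (4), the maximum lies on the lower wall and is at most $g_m$. Thus $\tilde F_m=g_m$.

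On $\{0,\ldots,m\}$, the sequence $\tilde F-g$ is nonnegative and vanishes at both ends. If it had a positive maximum at $k$, then (4) would give $\hat\beta_k\le\hat\beta_{k+1}$. As $g$ is strictly concave, the second difference of $\tilde F-g$ at $k$ would be positive, which is impossible at a maximum. So $\tilde F=g$ on this range, and the values $\hat\beta_k=1/\{k(k+1)\}-\lambda$, $k\le m$, are distinct.

Being a jump and being strictly between the walls are open conditions on $y$. For all nearby data, each of the cuts $1,\ldots,m-1$ therefore joins or splits between any two consecutive integers in $\{2,\ldots,2m+1\}$. By Proposition 1, for almost every such $y$ these events occur at distinct knots. □

### A.7 Proof of Theorem 2

We use the theorem of Ben-Or (1983). There are absolute constants $c,C>0$ such that any algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $R$ connected components has depth at least $c\log R-CN$.

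Let $N=n-1$, $m=\lceil n^\delta\rceil$ and $M=m^2$. The set

$$E=\{z\in(0,m)^N:\text{no }z_k\text{ is an integer}\}$$

has $m^N$ components, so deciding membership in it takes $\Omega(n\log n)$ operations.

Given $z$, we check that $z\in(0,m)^N$. In $O(n)$ operations we then form the data and grid of Section 5 with

$$s_k=M^2-z_k^2,\qquad\alpha_k=2(M-z_k)>0\qquad(k\le N),\qquad s_n=0 .$$

For $\lambda\in\{1,\ldots,m-1\}$, the lower ends in (8) are

$$s_k-\lambda\alpha_k=(M-\lambda)^2-(\lambda-z_k)^2 .$$

The upper ends satisfy $s_k\ge M^2-M\ge(M-\lambda)^2$, so they never bind. Therefore

$$\hat\beta_{\lambda,1}=\max\Big\{0,\ (M-\lambda)^2-\min_k(\lambda-z_k)^2\Big\},$$

which equals $(M-\lambda)^2$ exactly when some $z_k=\lambda$. Asking for these $m-1$ fitted values decides whether $z\in E$, at a total cost of

$$P(n)+O(mn^{1-\delta})+O(n)=P(n)+O(n).$$

It follows that $P(n)=\Omega(n\log n)$. □
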